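# The Price of Confidence in Adversarial Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In high-probability regret bounds for adversarial Markov decision processes, the confidence term $\log(1/\delta)$ multiplies the number of states. We ask what it must multiply. For known, uniformly ergodic dynamics with $S$ states, $A$ actions, mixing time $\tau$ and bandit feedback, we show that the worst-case cost of confidence over $T$ rounds is

$$\Theta\Big(\sqrt{(A+\tau)\,\zeta\,T\log(1/\delta)}\Big),\qquad \zeta=\sum_{i=1}^{S} i^{-1/(\tau\log A)}.$$

Our algorithm pays this on top of a $\sqrt T$ term that does not depend on $\delta$. A lower bound matches it up to a universal constant when $S\ge16\tau$. Thus confidence is charged for a fractional power of $S$ when $\tau\log A>1$, for $\log S$ at equality, and for a bounded number of states below it. The same coefficient governs a law of the iterated logarithm for the regret of one infinite run. For each individual transition function, we also determine the optimal exponential moments of the regret up to a factor of order $\tau$ in the exponent.

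## 1 INTRODUCTION

In an adversarial Markov decision process (A-MDP), a learner controls a system whose dynamics are fixed and whose losses change arbitrarily [2]. Under bandit feedback it sees only the losses it incurs. Ghasemi, Hashemi, Vikalo and Topcu [1] argue that a learner deployed only once needs a guarantee that holds with high probability. For uniformly ergodic A-MDPs they prove regret $\tilde O((SAT)^{2/3}\sqrt{\tau\log(1/\delta)})$ with probability $1-\delta$.

Such bounds are usually compared after hiding logarithms, which also hides the cost of the high-probability guarantee. For an $A$-armed bandit, that cost is $\sqrt{AT\log(1/\delta)}$: the minimax expected regret times $\sqrt{\log(1/\delta)}$ [11, 12]. Uniformly ergodic A-MDPs can force expected regret of order $\sqrt{SAT}$, so one might predict $\sqrt{SAT\log(1/\delta)}$.

This prediction is wrong by a power of $S$. Expected regret adds up ordinary errors made in all states. An unusually large regret needs a large error about states where one policy spends much of its time. Steering for $j$ steps offers $A^j$ choices, but mixing leaves only an $e^{-j/\tau}$ share of their effect. Hence few states can be visited heavily.

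**Contribution.**

- We give an algorithm in which learning and confidence contribute separate terms to the regret (Theorem 1). It also attains the $\sqrt T$ rate left open in [1], with no lower bound on stationary probabilities.
- We identify the worst-case coefficient of $T\log(1/\delta)$ as $(A+\tau)\zeta$, up to universal constants (Theorem 2).
- We show that this coefficient determines the almost-sure growth of the regret (Theorem 3).
- For each fixed MDP, we show that a $\chi^2$-capacity of its occupancy measures governs the regret tail, up to a factor $O(\tau)$ (Theorem 4).

## 2 RELATED WORK

### 2.1 BANDITS AND EPISODIC A-MDPS

Implicit exploration was introduced in [10] and used for high-probability bounds in [11]. Gerchinovitz and Lattimore [12] proved the corresponding bandit lower bounds. Expected regret with a fixed policy set has been bounded using a sum of maximal probabilities [13] and using a $\chi^2$-capacity [14]. Our $\omega$ and $\kappa-1$ below are these quantities applied to stationary distributions. In reinforcement learning the first is called coverability [15]. Sublinear coverage bounds were obtained in [16] by assuming that all transition probabilities are small. We derive one from mixing alone.

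For episodic A-MDPs, O-REPS [4] has near-optimal expected regret, and [5] gives high-probability bounds with unknown transitions. The unknown-transition minimax rate was recently settled up to logarithms [7, 8]. A recent known-transition bound with explicit logarithms scales as $\sqrt{SA\log(SA/\delta)}$ [6], so it again has the product form.

### 2.2 UNIFORMLY ERGODIC A-MDPS

Neu et al. [3] obtain $\tilde O(\sqrt T)$ expected regret when all stationary probabilities are at least $\beta>0$. Expected regret of order $T^{2/3}$ is available for a class of communicating MDPs [9]. The closest work is [1]. We know of no earlier characterization of the dependence on $\delta$ in this model.

Table 1: Bandit regret in uniformly ergodic A-MDPs for large $T$. Here $H=O(SA+S\tau\log(e\tau)+\tau^3)$.

| Reference | Regret bound | Type |
|---|---|---|
| [3] | $\tilde O(\sqrt{\tau^3AT/\beta})$ | Expected |
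| [1] | $\tilde O((SAT)^{2/3}\sqrt{\tau\log(1/\delta)})$ | High probability |
| This work | $O(\sqrt{HT\log(SA)}+\sqrt{(A+\tau)\zeta T\log(1/\delta)})$ | High probability |
| This work | $\Omega(\sqrt{(A+\tau)\zeta T\log(1/\delta)})$ | Lower bound |

Our algorithm borrows three devices. Importance weights based on a delayed state distribution come from [3, 1]. Adding a multiple of the target probability to the denominator resembles the correction in [17]. Stabilizing updates by a log-barrier follows [18, 19].

## 3 BACKGROUND AND PRELIMINARY

Throughout, $c,C,C_0,L_0$ are positive universal constants, and $\asymp$ means equality up to such constants. The threshold $T_0$ is a sufficiently large fixed polynomial in $S,A,\tau$. We write $n=SA$ and $L=\log(1/\delta)$.

### 3.1 MARKOV DECISION PROCESS

There are $S$ states, $A\ge2$ actions and a known transition function $P$. Losses $\ell_t(s,a)\in[0,1]$ are fixed before play. In round $t$ the learner sees $s_t$, chooses $a_t$, and observes $\ell_t(z_t)$, where $z_t=(s_t,a_t)$.

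**Definition 1.** *The MDP is uniformly ergodic with mixing time $\tau\ge1$ if, with $\lambda=e^{-1/\tau}$,*

$$\|\nu P^\pi-\nu'P^\pi\|_1\le\lambda\|\nu-\nu'\|_1$$

*for every stationary policy $\pi$ and all state distributions $\nu,\nu'$.*

This is the assumption of [1], and we make it throughout. Note that $1/(1-\lambda)\le2\tau$. The regret is

$$R_T=\sum_{t\le T}\ell_t(z_t)-\min_\pi\mathbb E^\pi\sum_{t\le T}\ell_t(z_t),$$

with the minimum over stationary stochastic policies. The learner is charged its realized loss.

### 3.2 OCCUPANCY MEASURE

Let $\nu^\pi$ be the stationary distribution of $\pi$, and let $\rho^\pi(s,a)=\nu^\pi(s)\pi(a|s)$. Let $\Pi$ be the set of deterministic stationary policies. The occupancy measures form the polytope $\operatorname{conv}\{\rho^\pi:\pi\in\Pi\}$, which is also described by the flow and normalization constraints [23]. Definition 1 gives

$$\Big|R_T-\max_{\pi\in\Pi}R_T(\pi)\Big|\le2\tau,\qquad R_T(\pi):=\sum_{t\le T}\big(\ell_t(z_t)-\langle\rho^\pi,\ell_t\rangle\big).\tag{1}$$

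We measure the size of the polytope in two ways:

$$\omega=\sum_s\max_{\pi\in\Pi}\nu^\pi(s),\qquad \kappa=\sup_{p}\sum_z\frac{\mathbb E_{\pi\sim p}[\rho^\pi(z)^2]}{\mathbb E_{\pi\sim p}[\rho^\pi(z)]}.$$

Here $p$ ranges over distributions on $\Pi$, and $0/0=0$. We have $A\le\kappa\le A\omega$. For the first inequality, take $p$ uniform on the $A$ constant-action policies.

## 4 POLICY SEARCH WITH CAPPED IMPLICIT EXPLORATION

The estimator of [1] adds the same constant to every denominator. We scale this addition by a *cap*, which bounds how often the comparator visits the state. We also split it into a state part and an action part. Only the state part pays for mixing.

### 4.1 ESTIMATING THE LOSS

Choose caps $u^\pi(s)\ge\max\{\nu^\pi(s),1/n\}$ by one of two rules.

- **Flat rule.** Let $u^\pi(s)=\max\{\max_{\pi'}\nu^{\pi'}(s),1/n\}$, and put $\Gamma=(A+\tau)\omega$.
- **Graded rule.** Round $\max\{\nu^\pi(s),1/n\}$ up to a power of $1/2$, and put $\Gamma=\tau\kappa$.

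Define $x^\pi(s,a,u)=\rho^\pi(s,a)\mathbb I\{u=u^\pi(s)\}$ and $\mathcal X=\operatorname{conv}\{x^\pi:\pi\in\Pi\}$. Delete the coordinates that vanish on all of $\mathcal X$. This leaves $d\le n^2$ coordinates. Under the flat rule, $\mathcal X$ is just the occupancy polytope, and the caps are found by $S$ linear programs. The graded rule is needed only for Theorem 4.

A positive $x\in\mathcal X$ has marginals $\mu(s,a)$ and $\nu(s)$. Under either rule,

$$\sum_{s,a,u}x(s,a,u)\,u\Big(\frac1{\mu(s,a)}+\frac{\tau}{\nu(s)}\Big)\le8\Gamma.\tag{2}$$

For the flat rule, the left side is at most $(A+\tau)(\omega+1)$. For the graded rule it is at most $2\tau(2\kappa+2)$. This uses $\nu(s)\ge\mu(s,a)$ and the fact that, for deterministic $\pi$, $u^\pi(s)\le2\rho^\pi(s,a)+2/n$ whenever $\rho^\pi(s,a)>0$.

Time is cut into blocks of length $N$, the least multiple of $2\lceil\tau\rceil$ exceeding $C_0S\tau\log(e\tau)$. Unlike the window in [1], $N$ does not grow with $T$, which matters for Theorem 3. Let $\sigma_b$ be the first state of block $b$, and let $\mathcal F_b$ be the history up to and including $\sigma_b$.

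Block $b$ uses a point $x_b\in\mathcal X$, fixed one block in advance, with marginals $\mu_b,\nu_b$. Its policy is $\pi_b(a|s)=\mu_b(s,a)/\nu_b(s)$, taken uniform where $\nu_b(s)=0$. This policy has occupancy measure $\mu_b$.

For $t$ in block $b\ge2$, the learner computes $q_t(s)=\Pr(s_t=s\mid\mathcal F_{b-1})$ from $\sigma_{b-1}$, $\pi_{b-1}$ and $\pi_b$. It then sets

$$\hat\ell_t(s,a,u)=\frac{\ell_t(s,a)\,\mathbb I\{z_t=(s,a)\}}{\big(q_t(s)+24\tau\gamma u\big)\pi_b(a|s)+\gamma u}.\tag{3}$$

We write $q_t(s,a)=q_t(s)\pi_b(a|s)$. Let $Y_b$ be the sum of $\hat\ell_t$ over block $b$, with $Y_1=0$.

### 4.2 POLICY UPDATE

Put $H=n+N+\tau^3$ and $\eta=\sqrt{\log n/(HT)}$. The regularizer is

$$\Psi(x)=\frac1\eta\sum_i x(i)\log x(i)-16N\sum_i\log x(i).$$

**Algorithm 1.** The inputs are $P$, $T$, a cap rule and $\gamma>0$. For $b=1,2,\dots$:

1. Let $x_b$ minimize $\langle x,\sum_{j\le b-2}Y_j\rangle+\Psi(x)$ over $\mathcal X$.
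2. Follow $\pi_b$ for $N$ rounds.
3. If $b\ge2$, form $Y_b$ from (3).

Each $x_b$ is positive and $\mathcal F_{b-1}$-measurable. Under the flat rule, step 1 is a convex program in at most $SA$ variables.

## 5 REGRET ANALYSIS

### 5.1 BOUND ON THE RANDOM REGRET

**Theorem 1.** *Let $T\ge T_0$ and $\gamma>0$. For every initial state, loss sequence and $\delta\le1/3$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$R_T\le C\Big(\sqrt{HT\log n}+\gamma\Gamma T+\frac L\gamma\Big).$$

*For each fixed $\pi\in\Pi$, the same bound holds for $\max_{t\le T}R_t(\pi)$. With $\gamma=\sqrt{L/(\Gamma T)}$, the bound is $C(\sqrt{HT\log n}+\sqrt{\Gamma TL})$.*

**Remark 1.** For fixed $\gamma$ the bound holds at all confidence levels, so it controls an exponential moment. By Jensen's inequality it passes to conditional expectations of $R_T$. This covers the expected regret, and also the regret averaged over transition noise as in [1].

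*Proof of Theorem 1.* Since $\Gamma\ge\tau$, the claim is trivial unless $1/T\le\gamma\le1/\tau$. By (1), it suffices to treat a fixed $\pi\in\Pi$. The first block and a final incomplete block cost at most $2N$. Over the remaining rounds, the regret equals

$$\underbrace{\sum_t\big(\ell_t(z_t)-\langle\mu_b,\ell_t\rangle\big)}_{\rm I}+\underbrace{\sum_t\big(\langle\mu_b,\ell_t\rangle-\langle x_b,\hat\ell_t\rangle\big)}_{\rm II}+\underbrace{\sum_t\langle x_b-x^\pi,\hat\ell_t\rangle}_{\rm III}+\underbrace{\sum_t\big(\langle x^\pi,\hat\ell_t\rangle-\langle\rho^\pi,\ell_t\rangle\big)}_{\rm IV},$$

where $b$ is the block containing $t$. Each of the next four bounds holds with probability at least $1-Ce^{-L}$, simultaneously for all numbers of complete blocks. They are proved in Appendices B and C.

**Lemma 1.** ${\rm I}\le C(\eta HT+\gamma\tau T+L/\gamma)$.

**Lemma 2.** ${\rm II}\le C(\gamma\Gamma T+L/\gamma)$.

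**Lemma 3.** ${\rm III}\le C(\eta^{-1}\log n+\eta HT+L/\gamma)$.

**Lemma 4.** ${\rm IV}\le3L/\gamma$.

Add the four bounds, and replace $L$ by $L+C$ to absorb the union bound. ∎

### 5.2 THE WORST-CASE PRICE OF CONFIDENCE

**Theorem 2.** *Let $\zeta=\sum_{i=1}^S i^{-1/(\tau\log A)}$.*

*(a) Every uniformly ergodic MDP has $\omega\le C\zeta$. Hence, for $T\ge T_0$ and $\delta\le1/3$, Algorithm 1 with the flat rule and tuned $\gamma$ satisfies, with probability at least $1-\delta$,*

$$R_T\le C\sqrt{HT\log n}+C\sqrt{(A+\tau)\zeta TL}.$$

*(b) For all $A\ge2$, $\tau\ge1$ and $S\ge16\tau$, there is a uniformly ergodic MDP with the following property. Whenever $L\ge L_0$ and $T\ge T_0L$, every learner has a loss sequence on which*

$$\Pr\Big(R_T\ge c\sqrt{(A+\tau)\zeta TL}\Big)>\delta.$$

**Remark 2.** Fix $A$ and $\tau$, and let $S$ grow. Then $\zeta$ has order $S^{1-1/(\tau\log A)}$ if $\tau\log A>1$, and order $\log S$ at equality. It is bounded otherwise, which happens for $A=2$ and $\tau<1/\log2$.

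In contrast, independent uniform states satisfy Definition 1 for every $\tau$ and force expected regret of order $\sqrt{SAT}$ [24, Chapter 18]. The second term in (a) is absorbed by the first whenever $L\le S/\zeta$. So failure probabilities as small as $e^{-S/\zeta}$ cost only a constant factor in the bound.

*Proof of (a).* The case $S=1$ is trivial. Otherwise fix states $s_0\ne s_1$ and an action $a_0$. Define

$$r=P(\cdot|s_0,a_0)+P(\cdot|s_1,a_0),\qquad E(\cdot|s,a)=\big(P(\cdot|s,a)-r\big)_+.$$

Given $(s,a)$, pick $s_i\ne s$. Some deterministic policy uses both $(s,a)$ and $(s_i,a_0)$. By Definition 1 these two rows are within $\lambda$ in total variation, so $E(\cdot|s,a)$ has mass at most $\lambda$.

Stationarity gives $\nu^\pi\le r+\nu^\pi E^\pi$ entrywise. Iterating,

$$\nu^\pi\le\sum_{j<k}r(E^\pi)^j+\nu^\pi(E^\pi)^k.$$

Every entry of the last term is at most $\lambda^k$. All the matrices $E^\pi$ are dominated by the single matrix $\sum_aE(\cdot|\cdot,a)$, whose row sums are at most $\lambda A$. Therefore, for every $k\ge0$,

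$$\omega\le2\sum_{j=0}^{k-1}(\lambda A)^j+S\lambda^k.$$

It remains to note that

$$\zeta\asymp\sum_{j=0}^{k-1}(\lambda A)^j+S\lambda^k\qquad\text{whenever }A^k\le S\le4A^{k+1}.\tag{4}$$

Indeed, the $i$th term of $\zeta$ is $\lambda^{\log_Ai}$, and $\lambda\ge1/e$. The index $i=1$ contributes $1$. For $1\le j\le k$, the indices in $(A^{j-1},A^j]$ contribute $\asymp(\lambda A)^j$. Each of the remaining $S-A^k$ indices contributes $\asymp\lambda^k$. ∎

Part (b) is proved in Appendix D, using a tree with random resets.

### 5.3 BOUND ON THE ALMOST-SURE REGRET

For a learner that runs once and never stops, confidence becomes the leading cost.

**Theorem 3.** *In every uniformly ergodic MDP, there is a learner that satisfies, on every infinite loss sequence,*

$$\limsup_{t\to\infty}\frac{R_t}{\sqrt{t\log\log t}}\le C\sqrt{(A+\tau)\zeta}\quad\text{almost surely.}$$

*In the MDP of Theorem 2(b), every learner has an infinite loss sequence on which this limit superior is at least $c\sqrt{(A+\tau)\zeta}$ almost surely.*

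*Proof of the upper bound.* Restart Algorithm 1 with the flat rule on epochs of length $2^j$, tuned for $L_j=2\log j+\log|\Pi|$. Apply the maximal bound of Theorem 1, a union bound over $\Pi$, and the Borel–Cantelli lemma. Almost surely, for all large $j$, every prefix of epoch $j$ has regret at most $C\sqrt{2^j}(\sqrt{H\log n}+\sqrt{\Gamma L_j})$ against every $\pi\in\Pi$. Sum over epochs, and use (1) and Theorem 2(a). ∎

The lower bound is proved in Appendix D.

### 5.4 BOUND FOR EACH TRANSITION FUNCTION

For a fixed MDP and $\theta>0$, define

$$\Lambda(\theta)=\limsup_{T\to\infty}\frac1T\inf_{\rm learner}\ \sup_{\ell}\ \log\mathbb E\,e^{\theta R_T}.$$

**Theorem 4.** *Every uniformly ergodic MDP satisfies*

$$\frac{\kappa}{32}\le\liminf_{\theta\downarrow0}\frac{\Lambda(\theta)}{\theta^2}\le\limsup_{\theta\downarrow0}\frac{\Lambda(\theta)}{\theta^2}\le C\tau\kappa.$$

In words, making the regret tail decay at a small exponential rate $\theta$ requires a baseline regret of order between $\kappa\theta T$ and $\tau\kappa\theta T$. The proof is in Appendix E.

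## 6 CONCLUSION AND FUTURE WORK

In uniformly ergodic A-MDPs, learning can involve all $S$ states, while confidence involves only about $\zeta$ of them. This count is sharp both for a fixed horizon and for an infinite run.

Several gaps remain. The worst-case lower bound assumes $S\ge16\tau$. Theorem 4 leaves a factor $\tau$, and we have no efficient implementation of the graded rule. We do not claim that the $\delta$-free term of Theorem 1 is optimal in $\tau$ or in its logarithms. Unknown transitions are not treated.

## A INTERMEDIATE LEMMAS

In Appendices A–C we assume $1/T\le\gamma\le1/\tau$ and $L\ge1$. We choose $T_0$ so that $\eta nN^2\le1$ and $Nd\log(nT^2)\le\sqrt T$.

We use two standard facts. First, suppose any two rows of a Markov kernel $K$ are within $\beta$ in total variation. Then, for every distribution $q$ and function $F$,

$$\operatorname{Var}_q(KF)\le\beta\operatorname{Var}_{qK}(F).\tag{5}$$

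To see this, note that $K^*K$ is a self-adjoint Markov kernel on $L^2(qK)$ whose rows are mixtures of rows of $K$. It contracts the span of a function by $\beta$. So its eigenvalues on centered functions are at most $\beta$.

Second, suppose $Z_b$ is $\mathcal F_{b+1}$-measurable and $\mathbb E[e^{Z_b}\mid\mathcal F_{b-1}]\le1$. Ville's inequality, applied separately to odd and even $b$, gives

$$\Pr\Big(\max_B\sum_{b=2}^BZ_b>2L\Big)\le2e^{-L}.\tag{6}$$

The next lemma is a Bernstein-type inequality (compare [22]). It is expressed through the actual marginals of a chain that need not be stationary.

**Lemma 5.** *Let $z_1,\dots,z_N$ be generated by a stationary policy from any initial law, with marginals $q_t$. If $g_t\le1/(16\tau)$, then*

$$\log\mathbb E\exp\sum_tg_t(z_t)\le\sum_t\langle q_t,g_t+24\tau g_t^2\rangle.$$

*Proof.* Let $m=1+\lceil\tau\log4\rceil\le4\tau$. The rows of the $m$-step kernel $K$ on pairs are within $\lambda^{m-1}\le1/4$ of each other.

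Fix a residue class modulo $m$ and index its rounds by $i$. Put $G_i=mg_i\le1/4$ and $\phi_i=e^{2G_i}-1\le1$. Define $F_i=e^{G_i}KF_{i+1}$ backward, starting from the constant function $1$.

Write $KF_{i+1}=a+w$, where $a=\langle q_{i+1},F_{i+1}\rangle$ and $\langle q_i,w\rangle=0$. Using $2a\phi_iw\le a^2\phi_i^2+w^2$ and then (5),

$$\begin{aligned}\langle q_i,F_i^2\rangle&=\langle q_i,(1+\phi_i)(a+w)^2\rangle\\&\le a^2\langle q_i,1+\phi_i+\phi_i^2\rangle+3\langle q_i,w^2\rangle\\&\le a^2\langle q_i,1+\phi_i+\phi_i^2\rangle+\tfrac34\operatorname{Var}_{q_{i+1}}(F_{i+1})\\&\le\langle q_i,1+\phi_i+\phi_i^2\rangle\,\langle q_{i+1},F_{i+1}^2\rangle.\end{aligned}$$

The last step uses $1+\phi+\phi^2\ge3/4$. Also $\phi_i+\phi_i^2=e^{4G_i}-e^{2G_i}\le2G_i+12G_i^2$. Hence

$$\mathbb E\exp\sum_iG_i(z_i)\le\langle q_1,F_1^2\rangle^{1/2}\le\exp\sum_i\langle q_i,G_i+6G_i^2\rangle.$$

Hölder's inequality over the $m$ classes completes the proof. ∎

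**Lemma 6.** *Let $K=P^\pi$ and $\nu=\nu^\pi$ for a stationary policy $\pi$.*

*(a) $K^N(s,\cdot)\ge\nu/2$ for every $s$.*

*(b) For $\alpha>0$, the function $W=\min\{1,\alpha/\nu\}$ satisfies $K^NW\le\alpha S+W/4$.*

*Proof.* The support of $\nu$ is closed. On it, define the reversed kernel $\hat K(j,i)=\nu(i)K(i,j)/\nu(j)$. It has the same spectrum as the restriction of $K$, so all its eigenvalues except a simple eigenvalue $1$ have modulus at most $\lambda$.

Theorem 1.2 of [20] states that a chain on at most $S$ states with absolute spectral gap $1/t_*$ has $\varepsilon$-mixing time at most

$$2St_*\log t_*+4(1+\log2)St_*+2(\log(1/\varepsilon)-1)t_*.$$

Here $t_*\le2\tau$. So, for large enough $C_0$, every row of $K^{N/2}$ and of $\hat K^{N/2}$ is within $1/(8S)$ of $\nu$ in total variation.

For (a), we use the classical separation argument [21]. For $\nu(j)>0$, summing over the support of $\nu$ and applying Cauchy–Schwarz gives

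$$\frac{K^N(s,j)}{\nu(j)}\ge\sum_i\frac{K^{N/2}(s,i)\hat K^{N/2}(j,i)}{\nu(i)}\ge\Big(\sum_i\min\{K^{N/2}(s,i),\hat K^{N/2}(j,i)\}\Big)^2\ge\frac9{16}.$$

For (b), if $W(s)=1$ then $K^NW(s)\le\langle\nu,W\rangle+1/8\le\alpha S+1/8$. Otherwise $\nu(s)>\alpha$, and

$$K^NW(s)\le\frac{\alpha}{\nu(s)}\sum_j\hat K^N(j,s)\le\alpha S+W(s)/8.\qquad∎$$

Define

$$V_b=\sum_ix_b(i)Y_b(i)^2,\qquad \xi_b^2=\sum_i\frac{(x_b(i)-x_{b-1}(i))^2}{x_b(i)}.$$

**Lemma 7.** *For every $b\ge2$ and every $t$ in block $b$,*

$$\tfrac12x_{b-1}\le x_b\le2x_{b-1},\qquad q_t(s)\ge\tfrac14\nu_b(s),\qquad\langle x_b,\hat\ell_t\rangle\le4,\qquad\xi_{b+1}\le4\eta\sqrt{V_{b-1}}.$$

*Proof.* The first claim holds at $b=2$, because $x_2=x_1$. Suppose it holds up to $b$. By Lemma 6(a), the law of $\sigma_b$ given $\mathcal F_{b-1}$ dominates $\nu_{b-1}/2\ge\nu_b/4$. Following $\pi_b$ preserves this bound. That proves the second claim, and the third follows from (3).

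Put $x=x_b$ and $x'=x_{b+1}$. Adding their first-order optimality conditions gives

$$\frac1\eta\sum(x'-x)\log\frac{x'}x+16N\sum\frac{(x'-x)^2}{xx'}\le\langle Y_{b-1},x-x'\rangle.\tag{7}$$

All terms on the left are nonnegative. The right side is at most $2\langle Y_{b-1},x_{b-1}\rangle\le8N$. So each ratio $r=x'(i)/x(i)$ satisfies $(r-1)^2/r\le1/2$, which means $r\in[1/2,2]$. This closes the induction.

Finally, the first term of (7) is at least $\xi_{b+1}^2/(2\eta)$. By Cauchy–Schwarz and $x_{b+1}\le4x_{b-1}$, the right side is at most $2\xi_{b+1}\sqrt{V_{b-1}}$. ∎

**Lemma 8.** *With probability at least $1-2e^{-L}$, $\ \eta\sum_bV_b\le C(\eta HT+L/\gamma)$.*

*Proof.* Condition on $\mathcal F_{b-1}$ and fix $z=(s,a)$ with $\mu_b(z)>0$. We have $Y_b(z,u)\le\sum_t\mathbb I\{z_t=z\}/q_t(z)$. For $t<t'$ in the block,

$$\Pr(z_{t'}=z\mid z_t=z)\le\big(q_{t'}(s)+\lambda^{t'-t-1}\big)\pi_b(a|s).$$

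Expanding the square and using Lemma 7,

$$\mathbb E[Y_b(z,u)^2\mid\mathcal F_{b-1}]\le\frac{4N}{\mu_b(z)}+N^2+\frac{16N\tau}{\nu_b(s)}.$$

Hence $\mathbb E[V_b\mid\mathcal F_{b-1}]\le N(4n+N+16\tau S)\le CNH$.

Since $\hat\ell_t\le n/\gamma$, Lemma 7 also gives $V_b\le\bar V:=4nN^2/\gamma$. Because $e^y\le1+2y$ on $[0,1]$, we may apply (6) to $Z_b=(V_b-2\mathbb E[V_b\mid\mathcal F_{b-1}])/\bar V$. The claim follows from $\eta nN^2\le1$. ∎

## B BOUNDING TERM I

*Proof of Lemma 1.* Let $J_t^b(s)$ be the expected loss in rounds $t,\dots,T$ when $\pi_b$ is followed from $s$. Its span is at most $2\tau$. Put $h_t^b=J_t^b-\langle\nu_b,J_t^b\rangle$, so that $|h_t^b|\le2\tau$. By the Bellman equation,

$$M_t=\ell_t(z_t)-\langle\mu_b,\ell_t\rangle+h_{t+1}^b(s_{t+1})-h_t^b(s_t)$$

is a martingale difference. Let $D_b=h_t^b-h_t^{b-1}$, where $t$ is the first round of block $b$. Telescoping gives

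$${\rm I}\le4\tau+\sum_tM_t+\sum_{b\ge3}|D_b(\sigma_b)|.$$

**The martingale.** Split each block into runs of $\lceil\tau\rceil$ rounds. The sum of $M_t$ over a run has absolute value at most $6\tau$. By the maximal Azuma inequality, with probability at least $1-e^{-L}$, all partial sums over runs are at most $C\sqrt{\tau TL}\le C(\gamma\tau T+L/\gamma)$.

**The size of $D_b$.** Subtracting the two Bellman equations gives $J_t^b-J_t^{b-1}=\sum_{j=0}^{T-t}(P^{\pi_b})^jr_{t+j}$, where

$$r_t(s)=\sum_a(\pi_b-\pi_{b-1})(a|s)\Big[\ell_t(s,a)+\langle P(\cdot|s,a),J_{t+1}^{b-1}\rangle\Big].$$

The bracket has span at most $3\tau$, and

$$\nu_b(s)\,\|\pi_b(\cdot|s)-\pi_{b-1}(\cdot|s)\|_{\rm TV}\le\sum_{a,u}|x_b-x_{b-1}|(s,a,u).$$

Cauchy–Schwarz therefore gives $\|r_t\|_{L^2(\nu_b)}\le3\tau\xi_b$.

The function $D_b$ is the $\nu_b$-centered version of $J_t^b-J_t^{b-1}$, minus the constant $\langle\nu_b-\nu_{b-1},J_t^{b-1}\rangle$. That constant has absolute value at most $\tau\xi_b$. By (5),

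$$\|D_b\|_{L^2(\nu_b)}\le3\tau\xi_b\sum_{j\ge0}\lambda^{j/2}+\tau\xi_b\le10\tau^2\xi_b.$$

Thus $|D_b(s)|\le10\tau^2\xi_b/\sqrt{\nu_b(s)}$ when $\nu_b(s)>0$, and always $|D_b(s)|\le4\tau$. With $W_b=\min\{1,\tau^3\eta/\nu_b\}$, the AM–GM inequality yields

$$|D_b(s)|\le5\xi_b^2/\eta+5\tau W_b(s).$$

**Summing over blocks.** Lemmas 7 and 8 give $\sum_b\xi_b^2/\eta\le C(\eta HT+L/\gamma)$.

Put $w_b=W_b(\sigma_b)\in[0,1]$. Since $W_{b+1}\le2W_b$, Lemma 6(b) gives

$$\mathbb E[w_{b+1}\mid\mathcal F_b]\le2\tau^3\eta S+w_b/2.$$

On $[0,1]$ we have $e^{w/2}\le1+2w/3$. So, by Ville's inequality, with probability at least $1-e^{-L}$,

$$\sum_bw_b\le1+2L+\frac43\sum_b\Big(2\tau^3\eta S+\frac{w_b}2\Big).$$

There are at most $T/(S\tau)$ complete blocks. Rearranging gives $\tau\sum_bw_b\le C(\tau^3\eta T+\tau L)\le C(\eta HT+L/\gamma)$. ∎

## C BOUNDING TERMS II–IV

*Proof of Lemma 2.* Write $\langle x_b,\hat\ell_t\rangle=f_t(z_t)$. The function $f_t$ is $\mathcal F_{b-1}$-measurable and takes values in $[0,4]$. By (3), Lemma 7 and (2),

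$$\langle\mu_b,\ell_t\rangle-\langle q_t,f_t\rangle\le\sum_{s,a,u}x_b(s,a,u)\,\frac{24\tau\gamma u\,\pi_b(a|s)+\gamma u}{q_t(s)\pi_b(a|s)}\le C\gamma\Gamma.$$

Apply Lemma 5 conditionally on $\mathcal F_{b-1}$, with $g_t=-\gamma f_t$. It shows that (6) applies to

$$Z_b=\gamma\sum_{t\in\text{block }b}\big(\langle q_t,f_t\rangle-f_t(z_t)\big)-384\tau\gamma^2N.$$

Combining the two bounds and using $\tau\le\Gamma$ proves the lemma. ∎

*Proof of Lemma 3.* Let $\alpha=1/(nT^2)$ and $y=(1-\alpha)x^\pi+\alpha x_1$. Since $\hat\ell_t\le nT$, we have $\sum_b\langle y-x^\pi,Y_b\rangle\le1$. The be-the-leader inequality gives

$$\sum_b\langle x_{b+2}-y,Y_b\rangle\le\Psi(y)-\Psi(x_1)\le\frac{\log d}\eta+16Nd\log(nT^2)\le\frac{C\log n}{\eta}.$$

By Cauchy–Schwarz and Lemma 7,

$$\langle x_b-x_{b+2},Y_b\rangle\le2(\xi_{b+1}+\xi_{b+2})\sqrt{V_b}\le C\eta(V_{b-1}+V_b).$$

Sum over $b$ and apply Lemma 8. ∎

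*Proof of Lemma 4.* Write $u=u^\pi$, and define

$$y_t(s)=\frac{\nu^\pi(s)\ell_t(s,\pi(s))}{q_t(s)+24\tau\gamma u(s)},\qquad\beta_t(s)=\frac{\gamma u(s)}{q_t(s)+24\tau\gamma u(s)}.$$

Because $u\ge\nu^\pi$, we have $\gamma y_t\le\beta_t\le1/(24\tau)$.

**Action noise.** Condition on the history through $s_t$. Put $p=\pi_b(\pi(s_t)|s_t)$ and $\varepsilon=\beta_t(s_t)/(p+\beta_t(s_t))$. Then

$$X_t:=\langle x^\pi,\hat\ell_t\rangle=\frac{y_t(s_t)\,\mathbb I\{a_t=\pi(s_t)\}}{p+\beta_t(s_t)}$$

has mean $(1-\varepsilon)y_t(s_t)$ and satisfies $0\le\gamma X_t\le\varepsilon\le1$. Hence

$$\mathbb E\,e^{\gamma X_t}\le1+(1+\varepsilon)(1-\varepsilon)\gamma y_t(s_t)\le e^{\gamma y_t(s_t)}.$$

By Ville's inequality, all partial sums of $X_t-y_t(s_t)$ are at most $L/\gamma$ with probability at least $1-e^{-L}$.

**State noise.** Let $g_t=\gamma y_t$ and $\varepsilon'=24\tau\beta_t(s)$. For every state $s$,

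$$q_t(s)g_t(s)\big(1+24\tau g_t(s)\big)\le\gamma\,\nu^\pi(s)\ell_t(s,\pi(s))\,(1-\varepsilon')(1+\varepsilon').$$

By Lemma 5, (6) therefore applies to $Z_b=\gamma\sum_{t\in\text{block }b}(y_t(s_t)-\langle\rho^\pi,\ell_t\rangle)$. This contributes at most $2L/\gamma$. ∎

## D LOWER BOUNDS IN THEOREMS 2 AND 3

### D.1 THE MDP

Let $m=\lceil\tau\rceil$. Choose $k$ with $A^k\le S/4<A^{k+1}$. Put $r=\lfloor S/(4A^k)\rfloor$ and $I=rA^k$, so that $2\le S/8<I\le S/4$.

A line of $m$ states leads, under every action, to the root of a tree. At tree levels $0,\dots,k-1$, the $A$ actions lead to distinct children. At level $k$, actions $1,\dots,r$ lead to distinct leaves, and the other actions copy action $1$. Each of the $I$ leaves leads to itself.

Every move succeeds with probability $\lambda$. Otherwise the process resets to the head of the line, which is also the initial state. This uses at most $m+3I\le S$ states. Any remaining states are unreachable and always reset. All rows give mass at least $1-\lambda$ to the head, so Definition 1 holds.

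The learner cannot influence its depth. From any reachable state, the depth is exactly stationary after $S$ rounds. The stationary probabilities of the tree levels are

$$p_j=(1-\lambda)\lambda^{m+j}\quad(j\le k),\qquad p_{k+1}=\lambda^{m+k+1}.$$

We have $\lambda^m\ge e^{-2}$, and every $1/p_j$ is at most $C\tau S^2$.

### D.2 TWO FAMILIES OF ALTERNATIVES

A family specifies a period length $h$, disjoint *cells* $e$ of state-action pairs, policies $\pi_i$, and weights $f_i(e)\ge0$. Write $\rho_i(e)$ for the stationary mass of $e$ under $\pi_i$. In each family, $v=\sum_e\rho_i(e)f_i(e)$ does not depend on $i$.

**Family 1, used when $\tau<A$.** Take $h=1$, with single pairs as cells. An index $i$ consists of a leaf and an action. The policy $\pi_i$ steers to that leaf, using actions $1,\dots,r$ at level $k$, and then plays that action.

Let $z_{ij}$ be the pair that $\pi_i$ uses at level $j$. For uniform $i$, it is uniform over $B_j\ge2$ pairs, where $B_j=A^{j+1}$ for $j<k$, $B_k=I$ and $B_{k+1}=AI$. Set $f_i(z_{ij})=B_j$, and $f_i=0$ elsewhere. Then

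$$v=\sum_jp_jB_j\ge cA\Big((1-\lambda)\sum_{j<k}(\lambda A)^j+S\lambda^k\Big).$$

**Family 2, used when $\tau\ge A$.** Take $h=m$. A cell consists of all pairs at one leaf. The policy $\pi_i$ steers to leaf $i$. Set $f_i=I$ on that cell and $f_i=0$ elsewhere. Then $v=Ip_{k+1}\ge cS\lambda^k$.

If $\tau\ge2$, then $\lambda A\ge1.2$, so (4) gives $\zeta\asymp S\lambda^k$. If $\tau<2$, then $1-\lambda>1/3$. Consequently, in both families,

$$v\ge c,\qquad hv\ge c(A+\tau)\zeta.\tag{8}$$

In both families, the learner visits at most one cell per period. The time it spends there during that period does not depend on the loss it sees there. In Family 2 this holds because only a reset ends a stay at a leaf, and the line prevents a return within the period.

Assume $h$ divides $T$, giving zero loss to any leftover rounds. For any learner, let $\hat\mu(e)$ be the expected fraction of periods in which it visits $e$. For $T\ge T_0$, averages over uniform $i$ satisfy

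$$\operatorname{avg}_i\sum_e\hat\mu(e)f_i(e)^2\le16v,\qquad\operatorname{avg}_i\sum_e\hat\mu(e)\rho_i(e)f_i(e)\le v/2.\tag{9}$$

In Family 1, level $j$ has $\hat\mu$-mass at most $2p_j$. So the two averages are at most $2\sum_jp_jB_j$ and $\sum_jp_j$, respectively.

In Family 2, a visited leaf is still occupied in the period's last round with probability at least $e^{-2}$. Hence $\sum_e\hat\mu(e)\le\min\{1,2e^2p_{k+1}\}$, and the two averages are at most $2e^2v$ and $v/I$.

### D.3 PROOF OF THEOREM 2(b)

Put $\epsilon=\sqrt{hL/(2^{13}vT)}$. Since $T\ge T_0L$, we have $\epsilon f_i\le1/4$.

Under $\mathbb P_i$, each cell $e$ receives in each period an independent Bernoulli loss with mean $1/2-\epsilon f_i(e)$. This loss is shared by all pairs of the cell and all rounds of the period. Pairs outside the cells have loss $1/2$.

We may draw each coin when its cell is first visited, or at the end of its period if the cell is not visited. Define $\mathbb Q_i$ by the same procedure, except that coins drawn on a visit are fair. Under $\mathbb Q_i$, the law of the learner's history does not depend on $i$. Define $\hat\mu$ from this law.

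By (9) and Markov's inequality, since $1/4+2/3<1$, some $i$ satisfies

$$\sum_e\hat\mu(e)f_i(e)^2\le64v,\qquad\sum_e\hat\mu(e)\rho_i(e)f_i(e)\le3v/4.$$

For $\Delta\le1/4$ we have $\operatorname{kl}(1/2,1/2-\Delta)\le4\Delta^2$. The chain rule gives

$$\operatorname{KL}(\mathbb Q_i\|\mathbb P_i)\le256\,\epsilon^2vT/h=L/32.$$

Let $U(e)$ count the periods in which $e$ is not visited, and put

$$G=h\epsilon\sum_e\rho_i(e)f_i(e)U(e).$$

Then $0\le G\le\epsilon vT$ and $\mathbb E_{\mathbb Q_i}G\ge\epsilon vT/4$. Hence $\mathbb Q_i(G\ge\epsilon vT/8)\ge1/8$.

Under $\mathbb Q_i$, the learner's loss in a period has conditional mean $h/2$, by the property noted after (8). So $R_T(\pi_i)-G$ is a sum of $T/h$ martingale differences bounded by $2h$. By Chebyshev's inequality, its absolute value exceeds $\epsilon vT/16$ with probability at most $C/(vL)$. This is at most $1/16$ for $L\ge L_0$.

The event $\mathcal E=\{R_T(\pi_i)\ge\epsilon vT/16\}$ therefore has $\mathbb Q_i(\mathcal E)\ge1/16$. By data processing,

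$$\log\frac1{\mathbb P_i(\mathcal E)}\le16\big(\operatorname{KL}(\mathbb Q_i\|\mathbb P_i)+\log2\big)<L.$$

Under $\mathbb P_i$ the losses can be drawn before play. So some fixed loss sequence gives $\mathcal E$ probability greater than $\delta$. Finally, $\epsilon vT\asymp\sqrt{hvTL}$, and (8) and (1) complete the proof. ∎

### D.4 PROOF OF THE LOWER BOUND IN THEOREM 3

The preceding argument applies from any reachable initial state. Use epochs of length $T_j=m\cdot j!$, with zero losses in finitely many initial epochs. In each later epoch $j$, independently draw $i$ uniformly from the at most $n$ indices. Then draw the epoch's losses from $\mathbb P_i$ with $L=\log j$.

Conditionally on the past, with probability at least $1/(nj)$, epoch $j$ has regret at least $c\sqrt{hvT_j\log j}$ against some policy in $\Pi$. By Lévy's conditional Borel–Cantelli lemma, this almost surely happens for infinitely many $j$.

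Earlier epochs cannot cancel this regret. Fix $\pi\in\Pi$, and let $O(\cdot)$ hide constants depending on the MDP. In epoch $j'$, a period's regret against $\pi$ is bounded by $h$. Its conditional mean has absolute value $O(\sqrt{\log j'/T_{j'}})$. By Azuma's inequality and Borel–Cantelli, the regret accumulated before epoch $j$ almost surely has absolute value

$$O\big(\sqrt{T_{j-1}\log j}\big)=o\big(\sqrt{T_j\log j}\big).$$

This holds for all $\pi$ at once, since $\Pi$ is finite.

Epoch $j$ ends at a time $t_j\sim T_j$, and $\log\log t_j\sim\log j$. With (8) and (1), this proves the claim for the random loss sequence. Fubini's theorem then supplies a deterministic one. ∎

## E PROOF OF THEOREM 4

**Upper bound.** With the graded rule, Theorem 1 gives $\Pr(R_T>B+CL/\gamma)\le e^{-L}$ for all $L\ge\log3$, where $B=C\gamma\tau\kappa T+O(\sqrt T)$. Take $\gamma=2C\theta$ and integrate the tail. This gives $\mathbb Ee^{\theta R_T}=O(e^{\theta B})$, and hence $\Lambda(\theta)\le2C^2\tau\kappa\theta^2$.

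**Lower bound.** Fix a distribution $p$ on $\Pi$ and let $\mu=\mathbb E_p\rho^\pi$. For $\pi$ in the support of $p$, put $f_\pi=\rho^\pi/\mu$, with $0/0=0$. Let $F=\mathbb E_pf_\pi^2$ and $v=\langle\mu,F\rangle$. By definition, $\kappa=\sup_pv$.

For small $\theta$, let $\mathbb P_\pi$ draw all losses independently as Bernoulli variables with means

$$\frac12+\frac\theta{32}F(z)-\frac\theta8f_\pi(z).$$

The term in $F$ charges the learner for visiting informative pairs. Let $\mathbb Q_\pi$ omit the last term on the entries that the learner observes. Under $\mathbb Q_\pi$, the expected visit frequency $\hat\mu$ does not depend on $\pi$. Put $w=\langle\hat\mu,F\rangle$.

Averaging over $\pi\sim p$, and using $\rho^\pi\le1$ and $\mathbb E_pf_\pi\le1$,

$$\begin{aligned}\frac1T\mathbb E_p\mathbb E_{\mathbb Q_\pi}R_T(\pi)&=\frac\theta{32}(w-v)+\frac\theta8\,\mathbb E_p\sum_z\rho^\pi(z)f_\pi(z)\big(1-\hat\mu(z)\big)\\&\ge\frac\theta{32}(w-v)+\frac\theta8(v-1).\end{aligned}$$

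The chain rule and a Taylor expansion give

$$\frac1T\mathbb E_p\operatorname{KL}(\mathbb Q_\pi\|\mathbb P_\pi)=\frac{\theta^2}{32}w+o(\theta^2),$$

uniformly in $T$ and in the learner.

Now apply the variational inequality $\log\mathbb E_{\mathbb P}e^X\ge\mathbb E_{\mathbb Q}X-\operatorname{KL}(\mathbb Q\|\mathbb P)$ and average over $\pi\sim p$. The terms in $w$ cancel. With (1), every learner satisfies

$$\sup_\ell\log\mathbb Ee^{\theta R_T}\ge T\theta^2\Big(\frac{3v-4}{32}-o(1)\Big)-2\tau\theta.$$

Let $T\to\infty$, then $\theta\downarrow0$, and then take the supremum over $p$. Since $\kappa\ge2$, we have $(3\kappa-4)/32\ge\kappa/32$. ∎
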